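\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\tO}{\widetilde O}

\title{Sample or Search?\\The Two-Thirds Exponent for Convex Minimization\\
under Blockwise $(L_0,L_1)$-Smoothness}
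\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex functions whose curvature in each block $B$ of coordinates is at most
$L_{0,B}+L_{1,B}\|\nabla_Bf\|$. The class contains the sum-exp duals of entropy-regularized linear
programs with nonnegative matrices. Known accelerated coordinate methods add $r\sum_BL_{1,B}$ queries
to the smooth rate, where $r$ is a supplied bound on the distance to a minimizer. Podlipnova et al.\
proposed $\sum_B(rL_{1,B})^{2/3}$ as a target. We prove the following, up to logarithmic factors and
an additive term of one query per block. A method that reads only block gradients attains the target
when the $L_{1,B}$ take a bounded number of values, and in general loses only an arbitrarily small
power of their spread. On sparse sums each of its queries costs only the data it touches. No method
that stays in the span of its block gradients can improve on the target, provided the blocks are
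large enough, or are sufficiently many single coordinates with equal constants. A method that may
also ask for directional derivatives can: its term is $(r\sum_BL_{1,B})^{2/3}$, smaller by up to the
cube root of the number of blocks. For large enough blocks this second term is optimal among all
randomized methods with bounded query points.
\end{abstract}

\section{Introduction}
Let the coordinates of $\R^m$ be partitioned into $M$ blocks. We consider the convex problem
\begin{equation}\label{eq:model}
\min_{x\in\R^m}f(x),\qquad
\|\nabla^2_{BB}f(x)\|\le\ell_B(x):=L_{0,B}+L_{1,B}\|\nabla_Bf(x)\|
\quad\text{for every block $B$ and every $x$,}
\end{equation}
with Euclidean norms throughout. This is the block form of the generalized smoothness of
\citet{zhang2020}. It allows exponential growth, and its standard example is the sum-exp dual of an
entropy-regularized linear program,
\begin{equation}\label{eq:se}
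\phi_{\rm se}(x)=\gamma\sum_{j=1}^n\exp\bigl(\tfrac{a_j^\top x-c_j}{\gamma}\bigr)-\ip bx .
\end{equation}
If $A=(a_1,\dots,a_n)$ is nonnegative and $\rho_i$ is the largest entry of row $i$, then
\eqref{eq:model} holds for single coordinates with $L_{0,i}=\rho_ib_i/\gamma$ and
$L_{1,i}=\rho_i/\gamma$ \citep[Appendix~H]{podlipnova2026}. A partial derivative of \eqref{eq:se}
reads one row of $A$, while a function value reads all of them.

\paragraph{One model, two terms.}
Let $r$ bound the distance from the start to a minimizer, let $\eps$ be the accuracy, and put
\[
\cA_0=\sum_B\sqrt{L_{0,B}},\qquad \cA_1=\sum_BL_{1,B},\qquad \cB_1=\sum_BL_{1,B}^{2/3}.
\]
When every $L_{1,B}$ vanishes, square-root sampling needs $O(r\cA_0/\sqrt\eps)$ block gradients
\citep{allenzhu2016,nesterovstich2017}. For positive $L_{1,B}$, \citet{lobanov2024} analyse a
non-accelerated coordinate method. The accelerated methods of \citet{lobanov2026} and
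\citet{podlipnova2026} bound the curvature by the optimality gap, and under \eqref{eq:model} they
need $\tO(r\cA_0/\sqrt\eps+r\cA_1)$ queries. (The first uses a segment search and a sublevel radius.)
We call the two summands the \emph{accuracy term} and the \emph{growth term}.

\paragraph{Why one expects the exponent $2/3$, and what is in the way.}
With full gradients and a segment search, the growth term can be lowered from $rL_1$ to
$(rL_1)^{2/3}$ \citep{vankov2025}. The same exponent governs acceleration with a ball oracle
\citep{carmon2020}. This led \citet[Appendix~L.2]{podlipnova2026} to propose, for single coordinates,
the bound
\begin{equation}\label{eq:target}
\tO\bigl(1+r\cA_0/\sqrt\eps+r^{2/3}\cB_1\bigr),
\end{equation}
which they left unproved. The full-gradient argument shortens the momentum step whenever the gradient
is large. A block method sees one block at a time and does not know when that happens. Clipping the
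sampled block biases the gradient estimate, and the bias is multiplied by the whole distance $r$.
Looking at every block before each step costs a full gradient.

\paragraph{Sample or search?}
The right growth term depends on whether a method can look for a block with a large gradient before
reading it. If it can only try blocks, and moves in the span of what it has read, the term is
essentially $r^{2/3}\cB_1$, as in \eqref{eq:target}. If it can search with directional derivatives,
the term is $(r\cA_1)^{2/3}$: the exponent moves outside the sum. Table~\ref{tab:main} compares the
bounds.

\begin{table}[t]
\centering\small
\caption{Growth terms under \eqref{eq:model}, up to logarithms and an additive $M$. All three methods
have accuracy term $r\cA_0/\sqrt\eps$. Here $\chi$ is the spread of the $L_{1,B}$ and $J\ge1$ is any
fixed integer. The lower bounds need the dimension assumptions stated in Section~\ref{sec:lower}.}
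\label{tab:main}
\begin{tabular}{@{}llll@{}}
\toprule
& information & growth term & equal $L_{1,B}$\\
\midrule
\citet{podlipnova2026} & block gradients & $\sum_BrL_{1,B}$ & $M\,rL_1$\\
Corollary~\ref{cor:target} & block gradients
  & $\chi^{1/(3J)}\sum_B(rL_{1,B})^{2/3}$ & $M(rL_1)^{2/3}$\\
Theorem~\ref{thm:search} & and directional derivatives
  & $(\sum_BrL_{1,B})^{2/3}$ & $M^{2/3}(rL_1)^{2/3}$\\
\midrule
Lower bound, Theorem~\ref{thm:lb-span} & block-span methods
  & $\sum_B(rL_{1,B})^{2/3}$ & $M(rL_1)^{2/3}$\\
Lower bound, Theorem~\ref{thm:lb-all} & bounded query points
  & $(\sum_BrL_{1,B})^{2/3}$ & $M^{2/3}(rL_1)^{2/3}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
First, we give a method that uses only block gradients, with no function value and no line search
(Section~\ref{sec:sample}). It attains \eqref{eq:target}, plus $\tO(M)$, when the $L_{1,B}$ take a
bounded number of values. For arbitrary constants we fall short of \eqref{eq:target} by an
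arbitrarily small power of their spread. The method has a lazy sparse implementation. For
\eqref{eq:se} with a $0/1$ matrix, it lowers the growth term in the arithmetic bound of
\citet{podlipnova2026} from $\nnz(A)\,r/\gamma$ to $\nnz(A)(r/\gamma)^{2/3}$.

Second, we show that polylogarithmically many directional derivatives per step give the growth term
$(r\cA_1)^{2/3}$ for all constants (Section~\ref{sec:search}). It never exceeds $r^{2/3}\cB_1$, and
for equal constants it is smaller by $M^{1/3}$.

Third, we show that for large enough blocks $r^{2/3}\cB_1$ is a lower bound for block-span methods
and $(r\cA_1)^{2/3}$ is one for all methods with bounded query points, up to logarithms and an
additive $M$ (Section~\ref{sec:lower}). The first bound also holds for sufficiently many single
coordinates with equal constants, so the factor $M^{1/3}$ is a true separation there too.

\section{Curvature around an arbitrary point}\label{sec:curv}
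Write $F=f-\min f$ and $D_f(x,u)=f(x)-f(u)-\ip{\nabla f(u)}{x-u}$. Let $U_B$ pad a vector on block
$B$ with zeros, and let $E_I$ be the space of vectors supported on a set $I$ of blocks. All methods
start at the origin and work in exact real arithmetic.

\begin{assumption}\label{ass:main}
The function $f$ is convex and $C^2$, and satisfies \eqref{eq:model} with known positive constants.
It has a minimizer $x^\star$. Numbers $r>0$ and $\Delta\ge\eps>0$ are given with $\|x^\star\|\le r$
and $F(0)\le\Delta$.
\end{assumption}

\noindent The assumption is in force throughout. The notation $\tO$ hides powers of $\log Z$, where
\[
Z:=2+m+\Delta/\eps+\max_B\bigl(r^2L_{0,B}/\eps+rL_{1,B}\bigr).
\]
A \emph{query} of block $B$ returns $\nabla_Bf(x)$ at a chosen point and costs a given amount $d_B>0$
of \emph{work}. Let $V$ be the span of the padded vectors $U_B\nabla_Bf$ returned so far. A
\emph{block-span method} keeps its query points and its output in $V$. It may choose blocks by any
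adaptive randomized rule, and may inspect the restriction of $f$ to $V$ for free. Segment searches
are therefore allowed.

\begin{lemma}[Local model]\label{lem:local}
If $\|\delta\|\le1/(2L_{1,B})$, then
$f(x+U_B\delta)\le f(x)+\ip{\nabla_Bf(x)}{\delta}+\ell_B(x)\|\delta\|^2$.
\end{lemma}

\begin{lemma}[Hessian--divergence inequality]\label{lem:hd}
For all $x,u\in\R^m$ and every block $B$,
\begin{equation}\label{eq:hd}
\ell_B(x)\le2\ell_B(u)+16L_{1,B}^2\,D_f(x,u).
\end{equation}
\end{lemma}

\begin{lemma}[Descent inside a sublevel set]\label{lem:descent}
Let $q$ be convex and $C^2$, with $\nabla^2q\preceq LI$ on $\{q\le q(0)\}$ for some $L>0$. Then
$q(-\nabla q(0)/L)\le q(0)-\|\nabla q(0)\|^2/(2L)$.
\end{lemma}

The proofs are in Appendix~\ref{app:curv}. Lemmas~\ref{lem:local} and~\ref{lem:descent} are standard.
At $u=x^\star$, \eqref{eq:hd} is the gap bound of \citet[Lemma~H.1]{podlipnova2026}, extended to
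blocks with a worse constant. What we need is that it holds around \emph{every} $u$. A proximal
subproblem then has a gap bound relative to its own solution, so its growth term scales with its own
radius, which is typically much smaller than $r$.

\section{The sampling route}\label{sec:sample}

\begin{theorem}[Block gradients only]\label{thm:sample}
Under Assumption~\ref{ass:main}, fix an integer $J\ge0$ and scales $1=N_0\le N_1\le\dots\le N_J\le Z$,
and put
\[
\psi(\beta):=\min_{0\le j\le J}\Bigl(N_j+\frac{\beta}{\sqrt{N_j}}\Bigr).
\]
There is a randomized block-span method that uses no function values, returns $x$ with $F(x)\le\eps$
with probability at least $1-1/Z$, and has work at most
\begin{equation}\label{eq:sample}
(C_J\log Z)^{C_J}\sum_Bd_B\Bigl(r\sqrt{L_{0,B}/\eps}+\psi(rL_{1,B})\Bigr),
\end{equation}
where $C_J$ depends only on $J$.
\end{theorem}

\noindent For $J=0$ this is the linear growth term. A block is served best by a scale near
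$(rL_{1,B})^{2/3}$, and each block pays only for the scale that suits it.

\begin{corollary}[The two-thirds growth term]\label{cor:target}
Let $\chi$ be the ratio of the largest to the smallest of the numbers $\max\{1,rL_{1,B}\}$. For every
fixed $J\ge1$, the scales can be chosen so that the work is
\[
\tO\Bigl(\sum_Bd_B\Bigl(1+r\sqrt{L_{0,B}/\eps}+\chi^{1/(3J)}(rL_{1,B})^{2/3}\Bigr)\Bigr).
\]
If the $L_{1,B}$ take at most $J$ values, the factor $\chi^{1/(3J)}$ can be dropped. The hidden
factors depend on $J$.
\end{corollary}

We describe the method here and prove both statements in Appendix~\ref{app:sample}.

\subsection{Tasks}
The method is recursive. A \emph{task} consists of a set $I$ of active blocks, weights $w_B>0$, a
centre $y$ and a start $s$. It asks for
\begin{equation}\label{eq:task}
u=\arg\min_{x\in s+E_I}h(x),\qquad h(x):=f(x)+\tfrac12\|x-y\|_w^2,\qquad
\|x\|_w^2:=\sum_{B\in I}w_B\|x_B\|^2 .
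\end{equation}
It comes with numbers $R$ and $\alpha_B$, which are \emph{correct} if
\begin{equation}\label{eq:correct}
\|s-u\|_w\le R,\qquad \ell_B(u)\le\alpha_B^2w_B\quad(B\in I).
\end{equation}
Put $\beta_B:=L_{1,B}R/\sqrt{w_B}$ and $n_B:=1+\alpha_B+\beta_B$. We solve a task to high accuracy
with work $\tO(\sum_{B\in I}d_B(\alpha_B+\psi(\beta_B)))$, by repeating a \emph{stage} that shrinks
$R$ by a constant factor. For $J=0$ the stage is accelerated coordinate descent with curvature
bounded through the gap. It is a continuous-time version of the method of \citet{podlipnova2026},
with Poisson clocks as in \citet{even2021}, and it queries block $B$ about $n_B$ times.

\subsection{The nested stage}
For $J\ge1$ put $K=N_1$ and rescale the active blocks so that $w_B=1$. Call a block \emph{stiff} if
$n_B>K$. The stage is Algorithm~\ref{alg:stage}. Its absolute constants $\bar T,\Gamma$ and its small
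initial weight $T_0$ are fixed in Appendix~\ref{app:sample}.

\begin{algorithm}[t]
\caption{One nested stage}\label{alg:stage}
\small
\begin{algorithmic}[1]
\Require a task with $w_B=1$; the scale $K$; a solver for the scales $N_1/K\le\dots\le N_J/K$.
\State $S\gets\{B\in I:n_B>K\}$;\ $\omega_B\gets\min\{n_B,K\}$;\ $P\gets\emptyset$;\
  $x\gets0$;\ $v\gets s$;\ $T\gets T_0$
\State start independent Poisson clocks: a master clock of rate $K$, and one of rate $\Gamma n_B$ for
  each $B\in I\setminus S$
\While{$T<\bar T$}
  \State between rings, follow $\dot T=T$ and $\dot x=v-x$
  \If{the clock of $B$ rings} add $B$ to the pool $P$ \Comment{no query is made} \EndIf
  \If{the master clock rings}
    \State compute the point $z$ of \eqref{eq:z} to high accuracy with the inner solver
    \State select each $B\in I$ independently with probability $\omega_B/K$
    \State $v_B\gets v_B-(T/\omega_B)\nabla_Bh(z)$ for each selected $B$
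    \State $x\gets z$;\ $P\gets\emptyset$
  \EndIf
\EndWhile
\State compute $z$ once more; \Return the point equal to $z$ on $I$ and to $s$ elsewhere
\end{algorithmic}
\end{algorithm}

At every time, the state defines a proximal point over the stiff and the pooled blocks,
\begin{equation}\label{eq:z}
z:=\arg\min_{z'\in x+E_{S\cup P}}\bigl\{Th(z')+Q(z'-x)\bigr\},\qquad
Q(\delta):=\tfrac14\sum_{B\in I}\omega_B^2\|\delta_B\|^2 .
\end{equation}
The analysis follows $z$ continuously. The algorithm computes it only when the master clock rings,
and those rings give unbiased samples of the gradient along the path of $z$. The variance of a sample
is paid for in one of two ways. For a block in $S\cup P$, the reset $x\gets z$ releases the proximal
term $Q$. Any other block could join the pool at any moment, and by Lemma~\ref{lem:hd} joining would
lower the value in \eqref{eq:z} by enough.

The potential has some slack left over, and it shows that the values of $Q$ at the $\tO(K)$ master
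rings sum to $O(R^2)$. A stiff block therefore moves by about $R/K^{3/2}$ in a typical inner task.
Even an inner solver with a linear growth term then queries it only about
\[
K\bigl(1+L_{1,B}R/K^{3/2}\bigr)=K+\beta_B/\sqrt K
\]
times for growth. This is the source of the exponent $2/3$. The pool ensures that a block which is not
stiff enters only $\tO(n_B)$ inner tasks, so it does not pay for the scale $K$.

\paragraph{Relation to earlier schemes.}
If every block is stiff, the stage is an accelerated proximal point method
\citep{monteiro2013,lin2015}. Fixing the outer schedule and charging the inner work to the total
movement is the device of \citet{kovalev2022} for tensor methods. Nested solves that separate the
complexities of two smooth blocks appear in \citet{kovalev2022minmin}. The additions here are the use
of \eqref{eq:hd} inside the subproblems and the pool, which lets many blocks run at different scales.

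\subsection{The lazy sparse representation}

\begin{proposition}[Sparse arithmetic]\label{prop:sparse}
Let $f(x)=\sum_{j=1}^n\phi_j(a_j^\top x)-\ip bx$ satisfy Assumption~\ref{ass:main}, with each
$\phi_j'$ evaluable in $O(1)$ operations, and put $d_B=|B|+\nnz(A_{B:})$. Then the method of
Theorem~\ref{thm:sample} can be run in $O((J+1)n)$ plus \eqref{eq:sample} arithmetic operations,
after enlarging $C_J$.
\end{proposition}

\noindent Each level of the recursion keeps its momentum in the lazy form of \citet{leesidford2013}
and \citet{fercoq2015}. As an example, take \eqref{eq:se} with $b>0$ and a $0/1$ matrix without zero
rows or columns. Then $\chi=1$, and the arithmetic cost is
\[
\tO\Bigl(\nnz(A)\bigl(1+(r/\gamma)^{2/3}\bigr)+\frac{r}{\sqrt{\gamma\eps}}\sum_id_i\sqrt{b_i}\Bigr).
\]

\section{The search route}\label{sec:search}
A \emph{probe} returns the number $\ip{\nabla f(x)}{e}$ for a chosen point $x$ and direction $e$. For
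single coordinates, a query is a special case of a probe.

\begin{theorem}[Block gradients and probes]\label{thm:search}
Under Assumption~\ref{ass:main}, put $\Lambda=\log(20\Delta/\eps)$. With probability at least $4/5$,
Algorithm~\ref{alg:search} returns $x$ with $F(x)\le\eps$ within
\begin{equation}\label{eq:search}
N=O\Bigl(\frac{r\cA_0}{\sqrt\eps}+(r\cA_1\Lambda)^{2/3}+\Lambda\Bigr)
\end{equation}
iterations. An iteration makes two queries and $O(\log^3(2M)\log(2MN))$ probes.
\end{theorem}

The method uses one fixed law,
\begin{equation}\label{eq:law}
p_B:=\frac12\Bigl(\frac{\sqrt{L_{0,B}}}{\cA_0}+\frac{L_{1,B}}{\cA_1}\Bigr).
\end{equation}
With $g=\nabla f(y)$, the estimate $U_Bg_B/p_B$ is unbiased and has second moment
$\mathcal V=\sum_B\|g_B\|^2/p_B$. Probes serve only to find a block that is at least about average.

\begin{lemma}[Finding an average block]\label{lem:find}
For any $y$ and $\zeta\in(0,1/2)$, $O(\log^3(2M)\log(2M/\zeta))$ probes at $y$ find, with probability
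at least $1-\zeta$, a block $\hat B$ such that $\sigma:=\|g_{\hat B}\|/p_{\hat B}$ satisfies
$\mathcal V\le2\sigma^2$.
\end{lemma}

\begin{algorithm}[t]
\caption{Acceleration with a searched descent block}\label{alg:search}
\small
\begin{algorithmic}[1]
\State $x\gets0$;\ $v\gets0$;\ $T\gets r^2/(2\Delta)$;\
  $\tau\gets\min\{1,\Lambda^{1/3}(r\cA_1)^{-2/3}\}$
\While{$T<10r^2/\eps$ and fewer than $N$ iterations have been made}
  \State $a\gets\min\{\tau T,\sqrt T/(8\cA_0)\}$;\ $y\gets(Tx+av)/(T+a)$
  \State find $\hat B$ at $y$ by Lemma~\ref{lem:find} with $\zeta=1/(10N)$; query it and compute
    $\sigma$
  \State $y^+\gets y-U_{\hat B}\nabla_{\hat B}f(y)/(2\ell_{\hat B}(y))$
  \State $L\gets4\cA_0^2+2\cA_1\sigma$;\ $\vartheta\gets\min\{1,T/(8a^2L)\}$
    \Comment{fixed before the draw}
  \State draw $B\sim p$;\ $v\gets v-(\vartheta a/p_B)U_B\nabla_Bf(y)$
  \State $x\gets\bigl((1-\vartheta)Tx+\vartheta(T+a)y^+\bigr)/(T+\vartheta a)$;\
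    $T\gets T+\vartheta a$
\EndWhile
\State \Return $x$
\end{algorithmic}
\end{algorithm}

The number $\sigma$ does two jobs. It bounds the second moment before the random block is drawn, so
the momentum step can be damped without bias. It also guarantees a decrease of
$\sigma^2/(4(4\cA_0^2+2\cA_1\sigma))$ on block $\hat B$. Up to constants, this is the decrease of a full
gradient step on an $(\cA_0^2,\cA_1)$-smooth function with gradient norm $\sigma$. Every damped step
then uses up a fixed share of the potential, so few steps are damped (Appendix~\ref{app:search}).

Using a greedy block for descent and a random one for momentum follows \citet{lu2018}. The damping
rule is adapted from \citet{carmon2022}. The search combines norm sketches \citep{alon1999} with
group testing \citep{cormode2005}.

\section{Lower bounds}\label{sec:lower}
Fix $r$, $\eps$ and positive constants $L_{0,B},L_{1,B}$, and put
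\[
\bar L:=\max_BL_{1,B},\qquad \Lambda_0:=\log\Bigl(4+\frac{2\eps\bar L^2}{\min_BL_{0,B}}\Bigr).
\]
We say that a class of methods \emph{needs $N$ queries} if every method in it that is limited to fewer
than $N$ queries reaches $F\le\eps$ with probability at most $1/4$ on some $f$ satisfying
Assumption~\ref{ass:main} with $\Delta=(3+2(r\bar L)^{2/3})\eps$. Below, $c>0$ is an absolute
constant.

\begin{theorem}[Block-span methods]\label{thm:lb-span}
\textup{(a)} If every block has dimension at least $(r\bar L)^{2/3}$, randomized block-span methods
need
\[
\frac{c\,r^{2/3}\cB_1}{\Lambda_0^{2/3}\log2M}-M\quad\text{queries.}
\]
\textup{(b)} For $m\ge2$ single coordinates with equal constants and $rL_1\ge4\Lambda_0$, they need
$c\,m\min\{m,(rL_1/\Lambda_0)^{2/3}\}$ queries.
\end{theorem}

\begin{theorem}[Methods with values and probes]\label{thm:lb-all}
Fix any $\bar N$ and $\bar r$. Consider the randomized methods that make at most $\bar N$ queries,
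probes and function evaluations in total, all at points of norm at most $\bar r$, and return such a
point. If every block has large enough dimension, depending on $\bar N$, $\bar r$ and the data above,
these methods need
\[
c\Bigl(\frac{r\cA_1}{\Lambda_0\log2M}\Bigr)^{2/3}-M\quad\text{queries.}
\]
\end{theorem}

Both proofs use the chain of \citet{nemirovski1994}, scaled as in \citet{carmon2020} and smoothed so
that \eqref{eq:model} holds (Appendix~\ref{app:lower}). For Theorem~\ref{thm:lb-span}, each link of
one chain is hidden in a random block. For Theorem~\ref{thm:lb-all}, each block carries its own chain
along random directions, in the manner of \citet{woodworth2016}.

\paragraph{The separation.}
Take $m$ single coordinates with $L_0=\eps/r^2$ and $4\Lambda_0\le rL_1\le m^{3/2}$. The accuracy term
is then $m$, and $\Lambda_0=O(\log m)$. Block-span methods need $\widetilde\Omega(m(rL_1)^{2/3})$
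partial derivatives, and Corollary~\ref{cor:target} matches this. Algorithm~\ref{alg:search} uses
$\tO(m+(m\,rL_1)^{2/3})$ directional derivatives in total. Once $rL_1\ge\sqrt m$, the two counts
differ by $m^{1/3}$ up to logarithms, although each call returns one number in both cases.

\section{Discussion and limitations}\label{sec:limits}
Four restrictions should be kept in mind.

\emph{Spread.} Each level of the recursion costs a polylogarithmic factor, so we use a fixed number of
levels. Whether block gradients alone attain \eqref{eq:target} for arbitrary $L_{1,B}$, without the
factor $\chi^{1/(3J)}$, remains open.

\emph{Cost of a probe.} On a sparse sum a probe in a dense direction reads the whole matrix.
Theorem~\ref{thm:search} is a statement about oracle calls. Our only arithmetic bound is
Proposition~\ref{prop:sparse}.

\emph{Scope of the lower bounds.} They concern the growth term and the black-box class
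\eqref{eq:model}. They say nothing about methods that exploit the form \eqref{eq:se}, and
Theorem~\ref{thm:lb-all} does not cover single coordinates. The upper bounds, in turn, do not cover
\eqref{eq:se} with rows of mixed sign, for which \eqref{eq:model} can fail
\citep[Appendix~H]{podlipnova2026}.

\emph{Inputs and constants.} The methods need $r$, $\Delta$ and the constants in \eqref{eq:model}. We
have not optimized constants or logarithms and have run no experiments.

\appendix

\section{Proofs of the curvature lemmas}\label{app:curv}

\paragraph{Proof of Lemma~\ref{lem:local}.}
The function $t\mapsto\ell_B(x+tU_B\delta)$ is locally Lipschitz. By \eqref{eq:model}, its derivative
is almost everywhere at most $L_{1,B}\|\delta\|$ times its value. Gronwall's inequality bounds it on
$[0,1]$ by $\exp(1/2)\ell_B(x)\le2\ell_B(x)$, and Taylor's formula gives the claim.

\paragraph{Proof of Lemma~\ref{lem:hd}.}
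Write $\ell=\ell_B(x)$ and $L_1=L_{1,B}$. There is nothing to prove unless $\ell>2\ell_B(u)$. In that
case $q:=\nabla_Bf(x)-\nabla_Bf(u)$ satisfies $L_1\|q\|\ge\ell-\ell_B(u)>\ell/2$. Apply
Lemma~\ref{lem:local} with $\delta=-q/(4L_1\|q\|)$:
\[
0\le D_f(x+U_B\delta,u)\le D_f(x,u)-\frac{\|q\|}{4L_1}+\frac{\ell}{16L_1^2}
\le D_f(x,u)-\frac{\ell}{16L_1^2}.
\]

\paragraph{Proof of Lemma~\ref{lem:descent}.}
Let $g=\nabla q(0)\ne0$ and move at unit speed along $-g$. While the slope is nonpositive the point
stays in the sublevel set, so the slope at time $t$ is at most $-\|g\|+Lt$. The slope therefore cannot
reach zero before $t=\|g\|/L$. Integrate this bound up to that time.

\section{Proofs for the sampling route}\label{app:sample}

\subsection{Reduction to one stage}
Replacing $f(x)$ by $f(rx)/\eps$, we assume $r=\eps=1$. The constants become $r^2L_{0,B}/\eps$ and
$rL_{1,B}$; they, $M$ and $\Delta$ are at most $Z$, and $Z\ge4$. The norm of a positive semidefinite
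matrix is at most the sum of the norms of its diagonal blocks. So Lemma~\ref{lem:hd} at $u=x^\star$,
followed by Lemma~\ref{lem:descent}, gives
\begin{equation}\label{eq:global}
\|\nabla^2f\|\le16Z^3(1+F),\qquad \|\nabla f\|\le6Z^2(1+F).
\end{equation}
In particular $\log(1+F)$ is $6Z^2$-Lipschitz.

Call a task \emph{$c$-valid} if \eqref{eq:correct} holds and each of $F(u)$, $\|s\|$, $\|y\|$,
$\alpha_B$, $w_B^{\pm1}$, $R^{\pm1}$ is at most $Z^c$. Call a quantity \emph{moderate} if it is at most
$Z^{c'}$ for an exponent $c'$ depending only on $c$. Such exponents are fixed in advance, so the
algorithm may use them. By \eqref{eq:global},
\begin{equation}\label{eq:moderate}
\text{if $F(x)$ is moderate, so are $F$, $\|\nabla f\|$ and $\|\nabla^2f\|$ within distance $Z^{-2}$
of $x$.}
\end{equation}

\begin{proposition}[Task solver]\label{prop:solver}
For all $J\ge0$ and $c\ge1$ there is a constant $C$, and for all scales as in
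Theorem~\ref{thm:sample} a solver, with the following properties. On every task it returns a point of
$s+E_I$, with work at most
\begin{equation}\label{eq:budget}
(C\log Z)^C\sum_{B\in I}d_B\bigl(\alpha_B+\psi(\beta_B)\bigr).
\end{equation}
If the task is $c$-valid, that point is within $Z^{-c}$ of $u$ with probability at least $1-Z^{-c}$.
\end{proposition}

For any scales, the definition of $\psi$ and the AM--GM inequality give
\begin{equation}\label{eq:psi}
\max\{1,\sqrt\beta\}\le\psi(\beta)\le1+\beta,\qquad
\psi(\beta)\le\psi(\theta\beta)\le\theta\psi(\beta)\quad(\theta\ge1).
\end{equation}

\paragraph{Proof of Theorem~\ref{thm:sample} from the proposition.}
Let all blocks be active, with $w_B=1$, $y=s=0$ and $R=1$. From $h(u)\le h(x^\star)$ we get
$F(u)+\frac12\|u\|^2\le\frac12$. Since $\nabla f(u)=-u$, we have $\ell_B(u)\le L_{0,B}+L_{1,B}$. The
task is therefore $5$-valid with $\alpha_B=\sqrt{L_{0,B}}+\sqrt{L_{1,B}}$, and $\beta_B=L_{1,B}$. By
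\eqref{eq:global}, a point within $Z^{-5}$ of $u$ has $F\le1$. By \eqref{eq:psi}, the work
\eqref{eq:budget} has the form \eqref{eq:sample}. In the solver below, each block of each iterate is a
linear combination of gradients returned for that block, so it is a block-span method.

\paragraph{From a stage to a solver.}
We prove Proposition~\ref{prop:solver} by induction on $J$, for all $c$ at once. It suffices to build
a stage that, on a $c$-valid task and with probability at least $3/4$, finishes within a budget of the
form \eqref{eq:budget} and returns $s'\in s+E_I$ with $\|s'-u\|_w\le R/6$. A stage that reaches its
budget is stopped and returns $s$.

Indeed, run $O(\log Z)$ independent stages. Except with probability $Z^{-c'}$, for any fixed $c'$,
more than half of them succeed. Choose an output that is within $R/3$ of more than half of the
outputs. Every successful output qualifies, and every qualifying output is within $R/2$ of $u$.
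Replace $(s,R)$ by this point and $R/2$. Then \eqref{eq:correct} still holds and the $\beta_B$
decrease. After $O(\log Z)$ halvings the required accuracy is reached, and all the tasks met on the
way are $O(c)$-valid.

\subsection{The basic stage}
\paragraph{Conventions for both stages.}
Rescale each active block by $\sqrt{w_B}$, so that $w_B=1$. This divides $L_{0,B}$ and $\ell_B$ by
$w_B$, and $L_{1,B}$ by $\sqrt{w_B}$. It leaves $\alpha_B$ and $\beta_B$ unchanged and keeps moderate
quantities moderate. Put
\[
H(x):=D_h(x,u)=D_f(x,u)+\tfrac12\|x-u\|_w^2 .
\]
The function $H$ is convex and nonnegative on all of $\R^m$, and $H(u)=0$. Since $\nabla_Bh(u)=0$ for
$B\in I$, the difference $H-h$ is constant along $E_I$. In particular, for active blocks
$\nabla_BH=\nabla_Bh$ is available from one query.

Set $\Pi=40R^2$, $\bar T=4000$ and $\Gamma=2\bar T+1$. If $T\le\bar T$ and $TH(x)\le\Pi$, then
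Lemma~\ref{lem:hd} gives, for $B\in I$,
\begin{equation}\label{eq:curv}
T\|\nabla^2_{BB}H(x)\|\le\bar T(1+2\alpha_B^2)+640\beta_B^2\le(\Gamma-1)n_B^2 .
\end{equation}
The value $H(0)\le\Delta+\|\nabla f(u)\|\|u\|+\frac12\|u\|_w^2$ is moderate. So we can fix $T_0\le1$
with $T_0H(0)\le R^2/2$ and $1/T_0$ moderate. A stage starts from $x=0$, $v=s$ and $T=T_0$. It follows
$\dot T=T$ and $\dot x=v-x$ between rings, and lasts for the time
$t_\star=\log(\bar T/T_0)=O(\log Z)$. Only active blocks of $v$ ever change, so $v-u\in E_I$.

For a process $X$, write $\mathcal GX$ for its derivative between rings plus the sum, over the clocks,
of the rate times the expected jump. Suppose that $X\ge0$, that $X\le R^2$ at time zero, and that
$\mathcal GX\le R^2/t_\star$ as long as $X\le\Pi$. Dynkin's formula, stopped when $X$ first exceeds
$\Pi$, and Markov's inequality give
\begin{equation}\label{eq:ville}
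\Prob\bigl(\textstyle\sup_{t\le t_\star}X>\Pi\bigr)\le2R^2/\Pi=1/20 .
\end{equation}
In both applications the rates are constant and the jumps up to the stopping time are bounded, so the
formula applies.

\paragraph{The stage.}
Give each $B\in I$ a clock of rate $\Gamma n_B$. When it rings, compute $g_B=\nabla_Bh(x)$ and set
\[
x_B\gets x_B-\frac{Tg_B}{\Gamma n_B^2},\qquad v_B\gets v_B-\frac{Tg_B}{\Gamma n_B}.
\]
At time $t_\star$, return the point equal to $x$ on $I$ and to $s$ elsewhere.

Let $X=TH(x)+\frac12\|v-u\|^2$ and $g=\nabla H(x)$. Convexity gives $H(x)\le\ip g{x-u}$, so between
rings
\[
\dot X=TH(x)+T\ip g{v-x}\le T\ip g{v-u}.
\]
If $X\le\Pi$, then by \eqref{eq:curv} and Lemma~\ref{lem:descent} a ring of $B$ changes $X$ by at most
\[
-\frac{T^2\|g_B\|^2}{2\Gamma n_B^2}-\frac{T}{\Gamma n_B}\ip{g_B}{v_B-u_B}
+\frac{T^2\|g_B\|^2}{2\Gamma^2n_B^2}\le-\frac{T}{\Gamma n_B}\ip{g_B}{v_B-u_B}.
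\]
Multiplying by the rates and summing over $I$ gives $\mathcal GX\le0$. By \eqref{eq:ville}, with
probability at least $19/20$ the final point has $\|x-u\|_w\le\sqrt{2\Pi/\bar T}<R/7$. By Markov's
inequality, the work is at most $20\Gamma t_\star\sum_Bd_Bn_B$ with probability at least $19/20$.

For $J=0$ we have $n_B=\alpha_B+\psi(\beta_B)$, so this starts the induction. For $J\ge1$ and $K=N_1$,
every term with $j\ge1$ in the definition of $\psi$ is at least $K$. Hence
\begin{equation}\label{eq:soft}
n_B\le K\quad\Longrightarrow\quad n_B\le\alpha_B+\psi(\beta_B).
\end{equation}
The basic stage therefore also suffices when no block is stiff.

\subsection{The nested stage}
Now let $J\ge1$ and $S\ne\emptyset$, and run Algorithm~\ref{alg:stage}. Let $\psi'$ be the function
belonging to the $J$ scales $1=N_1/K\le\dots\le N_J/K$. The induction hypothesis provides a solver for
these scales.

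\paragraph{The potential, for exact inner solves.}
With $z$ as in \eqref{eq:z}, write $\delta=z-x$ and $g=\nabla H(z)$. Let $Q_k$ be the value of
$Q(\delta)$ just before the $k$th master ring. Define
\[
\Psi:=TH(z)+Q(\delta)=\min_{\delta'\in E_{S\cup P}}\bigl\{TH(x+\delta')+Q(\delta')\bigr\},\qquad
X:=\Psi+\tfrac12\|v-u\|^2+\tfrac12\sum_{\text{past }k}Q_k .
\]
Initially $X\le T_0H(0)+R^2/2\le R^2$. Optimality of $z$ gives $Tg_B=-\frac12\omega_B^2\delta_B$ for
$B\in S\cup P$. Thus
\begin{equation}\label{eq:opt}
\ip g\delta\le0,\qquad Q(\delta)=T^2\sum_{B\in S\cup P}\frac{\|g_B\|^2}{\omega_B^2}.
\end{equation}
Suppose $X\le\Pi$. We bound the three contributions to $\mathcal GX$.

\emph{Between rings.} The minimizer is unique, so the envelope theorem applies. By convexity and
\eqref{eq:opt},
\begin{equation}\label{eq:g1}
\dot X=TH(z)+T\ip g{v-x}\le T\ip g{z-u}+T\ip g{v-x}\le T\ip g{v-u}.
\end{equation}

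\emph{A block joins the pool.} Let $B\in I\setminus(S\cup P)$, so that $\omega_B=n_B$. Consider
$q(e)=TH(z+U_Be)+\frac14n_B^2\|e\|^2$. On $\{q\le q(0)\}$ we have $TH(z+U_Be)\le TH(z)\le\Pi$, so
$\nabla^2q\preceq\Gamma n_B^2I$ there by \eqref{eq:curv}. By Lemma~\ref{lem:descent}, adding $B$ to
$P$ lowers $\Psi$ by at least $T^2\|g_B\|^2/(2\Gamma n_B^2)$. A ring of a block already in $P$ changes
nothing. The block clocks therefore contribute at most
\begin{equation}\label{eq:g2}
-\frac{T^2}{2}\sum_{B\in I\setminus(S\cup P)}\frac{\|g_B\|^2}{\omega_B}.
\end{equation}

\emph{The master clock rings.} After the reset, $\delta'=0$ is admissible, so the new $\Psi$ is at
most $TH(z)=\Psi-Q(\delta)$. The last term of $X$ grows by $Q(\delta)/2$. The expected change of
$\frac12\|v-u\|^2$ is
\[
\sum_{B\in I}\frac{\omega_B}{K}
\Bigl(-\frac{T}{\omega_B}\ip{g_B}{v_B-u_B}+\frac{T^2\|g_B\|^2}{2\omega_B^2}\Bigr).
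\]
By \eqref{eq:opt} and $\omega_B\le K$, the master clock contributes at most
\begin{equation}\label{eq:g3}
-\frac K2Q(\delta)-T\ip g{v-u}+\frac{T^2}{2}\sum_{B\in I}\frac{\|g_B\|^2}{\omega_B}
\le-T\ip g{v-u}+\frac{T^2}{2}\sum_{B\in I\setminus(S\cup P)}\frac{\|g_B\|^2}{\omega_B}.
\end{equation}
The bounds \eqref{eq:g1}, \eqref{eq:g2} and \eqref{eq:g3} sum to zero, so $\mathcal GX\le0$.

\paragraph{The inner tasks.}
Computing $z$ is a task with active set $I'=S\cup P$, start $x$, and weights
\[
w_B'=1+\frac{\omega_B^2}{2T}.
\]
Its centre on block $B$ is a convex combination of $y_B$ and $x_B$. Its radius is unknown, so we try
$\theta=1,2,4,\dots$ with
\[
R'=\frac{\theta R}{\sqrt{TK}},\qquad \beta_B'=\frac{L_{1,B}R'}{\sqrt{w_B'}},\qquad
\alpha_B'^{\,2}=\frac{\Gamma(\alpha_B^2+\beta_B)}{\omega_B^2}+\beta_B' .
\]
After each trial we query the blocks of $I'$ at the returned point $\tilde z$. We accept $\tilde z$ if
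the gradient of $h+Q(\cdot-x)/T$ on these blocks has norm at most $\zeta$, a tolerance fixed below.
This function is $1$-strongly convex on $x+E_{I'}$, so an accepted point has
$\|\tilde z-z\|\le\zeta$.

We claim that if $X\le\Pi$ and
\begin{equation}\label{eq:theta}
\theta^2\ge2\Gamma K\,Q(\delta)/R^2,
\end{equation}
then $R'$ and the $\alpha'_B$ are correct. Since $T\le\bar T$ and $\omega_B\ge1$,
\[
\|\delta\|_{w'}^2\le\frac{\bar T+1/2}{T}\sum_B\omega_B^2\|\delta_B\|^2
=\frac{2\Gamma Q(\delta)}{T}\le R'^{\,2}.
\]
For $B\in I'$ we have $\nabla_Bf(z)-\nabla_Bf(u)=g_B-(z_B-u_B)$. Here
$\|z_B-u_B\|\le\sqrt{2\Pi/T}\le9R/\sqrt T$, and $\|g_B\|\le w_B'\|\delta_B\|\le\sqrt{w_B'}\,R'$.
Using $w_B'\ge\omega_B^2/(2T)$,
\[
\frac{\ell_B(z)}{w_B'}\le\frac{\alpha_B^2+9\beta_B/\sqrt T}{w_B'}+\beta_B'
\le\frac{2T\alpha_B^2+18\sqrt T\beta_B}{\omega_B^2}+\beta_B'\le\alpha_B'^{\,2}.
\]
This proves the claim.

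Let $\theta_k$ be the first $\theta$ that satisfies \eqref{eq:theta} at the $k$th computation of $z$.
Then
\begin{equation}\label{eq:thetak}
\theta_k^2\le1+8\Gamma KQ_k/R^2 .
\end{equation}
While $X\le\Pi$, the data of that trial are moderate. Indeed, $H(z)\le\Pi/T_0$ bounds the active
blocks of $z-u$, and the other blocks of $z$ equal those of $(1-T_0/T)s$. So $\|z\|$ is moderate, and
so is $F(z)\le F(u)+\|\nabla f(u)\|\|z-u\|+H(z)$. From $Q(\delta)\le\Pi$ we get that $\|x\|$ is
moderate and $\theta_k=O(\sqrt K)$. The remaining data are moderate because $K\le Z$. The trial
$\theta_k$ is therefore $c'$-valid, for some $c'$ depending only on $c$.

\paragraph{Inexact inner solves.}
The algorithm uses $\tilde z$ in place of $z$ at a master ring. We keep the exact $z$ in the
definition of $X$, so only \eqref{eq:g3} is affected. By \eqref{eq:moderate}, for small $\zeta$ both
$|H(\tilde z)-H(z)|$ and $\|\nabla H(\tilde z)-g\|$ are at most $\zeta$ times a moderate factor. The
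quantities $\|g\|$, $\|v-u\|$ and $K$ are moderate, and the blocks are selected after $\tilde z$ has
been computed. Hence \eqref{eq:g3} acquires an error of at most $\zeta$ times a moderate factor.

Fix $\zeta\le R/42$ so small that this error is at most $R^2/t_\star$; this is possible with $1/\zeta$
moderate. Then \eqref{eq:ville} applies, the process being stopped also if the budget is reached.
Finally, take the exponent of the inner solver large enough. By \eqref{eq:moderate}, the trial
$\theta_k$, if it is reached, is then accepted except with probability $1/(20(40Kt_\star+1))$.

\paragraph{Success and work.}
The following five events fail with total probability at most $\frac1{20}+\frac3{40}+\frac1{20}<\frac14$.
\begin{enumerate}\itemsep0pt
\item $X\le\Pi$ throughout.
\item The master clock rings at most $40Kt_\star$ times.
\item The sum of $d_B$ over all rings of block clocks is at most
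  $40\Gamma t_\star\sum_{B\in I\setminus S}d_Bn_B$.
\item The sum of $d_B$ over all selected blocks is at most $40t_\star\sum_{B\in I}d_B\omega_B$.
\item Among the first $40Kt_\star+1$ computations of $z$, no trial $\theta_k$ made while $X\le\Pi$ is
  rejected.
\end{enumerate}
Assume that they all hold. The output then has distance at most $R/7+\zeta\le R/6$ from $u$, provided
the budget is not reached. It remains to bound the work.

Counting the final computation of $z$, we have $\sum_kQ_k\le3\Pi$. So \eqref{eq:thetak} gives
\begin{equation}\label{eq:sumtheta}
\sum_k\theta_k\le\sum_k\theta_k^2=O(Kt_\star).
\end{equation}
Each computation makes $O(\log Z)$ trials, all with $\theta\le\theta_k=O(\sqrt K)$. By the induction
hypothesis, a trial and its test cost $\tO(\sum_{B\in I'}d_B(\alpha_B'+\psi'(\beta_B')))$. Also
\[
\beta_B'\le\frac{\sqrt2\,\theta\beta_B}{\sqrt K\,\omega_B}.
\]

For $B\in P$ we have $\omega_B=n_B$, so $\beta_B'$, $\alpha_B'$ and $\psi'(\beta_B')$ are all $O(1)$.
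Each ring of a block clock puts that block into at most one computation. By event~3, pooled blocks
cost $\tO(\sum_{B\in I\setminus S}d_Bn_B)$ in total. This is within \eqref{eq:budget} by
\eqref{eq:soft}.

For $B\in S$ we have $\omega_B=K$, and \eqref{eq:psi} gives
\[
\alpha_B'+\psi'(\beta_B')
=O\Bigl(\frac{\alpha_B+\sqrt{\beta_B}}{K}+\theta_k\,\psi'\bigl(\beta_B/K^{3/2}\bigr)\Bigr).
\]
By \eqref{eq:sumtheta}, such a block costs
$\tO\bigl(d_B(\alpha_B+\sqrt{\beta_B}+K\psi'(\beta_B/K^{3/2}))\bigr)$ in total. Now
\[
K\psi'\bigl(\beta_B/K^{3/2}\bigr)=\min_{1\le j\le J}\Bigl(N_j+\frac{\beta_B}{\sqrt{N_j}}\Bigr)
\le2\bigl(\alpha_B+\psi(\beta_B)\bigr).
\]
The inequality is clear if the minimum defining $\psi(\beta_B)$ is attained at some $j\ge1$. Otherwise
it follows from $N_1+\beta_B/\sqrt{N_1}\le n_B+\beta_B\le2(\alpha_B+1+\beta_B)$.

The selected blocks cost $\tO(\sum_Bd_B\omega_B)$ by event~4, and the two bounds above already cover
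this amount. A budget of the form \eqref{eq:budget} is therefore not reached. This completes the
induction, and proves Proposition~\ref{prop:solver} and Theorem~\ref{thm:sample}.

\subsection{Choice of scales and sparse arithmetic}

\paragraph{Proof of Corollary~\ref{cor:target}.}
Put $\nu_B=\max\{1,rL_{1,B}\}^{2/3}$, and take $N_j=\chi^{2(j-1)/(3J)}\min_B\nu_B$ for $1\le j\le J$.
Each block has a $j\ge1$ with $N_j\le\nu_B\le\chi^{2/(3J)}N_j$. For this $j$,
\[
\psi(rL_{1,B})\le N_j+\nu_B^{3/2}/\sqrt{N_j}\le2\chi^{1/(3J)}\nu_B .
\]
If $rL_{1,B}\le1$, use $\psi(rL_{1,B})\le2$ instead. If the $L_{1,B}$ take at most $J$ values, let the
$N_j$ be the values of $\nu_B$; then $\psi(rL_{1,B})\le2\nu_B$.

\paragraph{Proof of Proposition~\ref{prop:sparse}.}
Between rings, both $v$ and $T(x-v)$ are constant. In either stage we can therefore write
\[
v=s+v',\qquad x=(1-T_0/T)\,s+v'+\xi/T .
\]
The vectors $v'$ and $\xi$ start at zero and change at a ring only on blocks that have just been
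queried. The start $s$ of an inner stage is the current $x$ of its parent plus a vector supported on
the inner active blocks. By induction, every query point is a linear combination of $O(J+1)$ stored
vectors.

Store $A^\top$ times each of these vectors as well. Changing block $B$ of a stored vector costs
$O(d_B)$ operations. Evaluating $\nabla_Bf=\sum_jA_{B,j}\phi_j'(a_j^\top x)-b_B$ costs $O((J+1)d_B)$.
Storage is allocated once and cleared through lists of the entries written. Setting up a stage and
comparing outputs touch each active block $\tO(1)$ times, which \eqref{eq:budget} covers because
$\psi\ge1$. Keep the next ring of each clock in a priority queue. Keep in a second queue the index of
the next master ring at which each block is selected, drawn from a geometric law. Each event then
costs $O(\log2M)$ further operations.

\section{Proofs for the search route}\label{app:search}

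\paragraph{Proof of Lemma~\ref{lem:find}.}
For $M=1$ no probe is needed. For a set $\mathcal S$ of blocks define its density
\[
\mu(\mathcal S):=\frac{\sum_{B\in\mathcal S}\|g_B\|^2/p_B}{\sum_{B\in\mathcal S}p_B}.
\]
The set of all blocks has density $\mathcal V$, and $\{B\}$ has density $\|g_B\|^2/p_B^2$. When a set
is split in two, one of the parts has at least its density.

Probe in the direction $\sum_{B\in\mathcal S}U_B\xi_B/\sqrt{p_B}$, with standard Gaussian $\xi_B$. The
answer is a centred Gaussian whose variance is the numerator of $\mu(\mathcal S)$. Let
$D=\lceil\log_2M\rceil$ and $\eta=1/(4D)$. The mean square of $k$ independent answers estimates that
variance within a factor $1\pm\eta$, except with probability $2\exp(-k\eta^2/8)$.

Halve the current set at most $D$ times, each time keeping the half with the larger estimated density.
If all estimates are accurate, each halving retains a fraction $(1-\eta)/(1+\eta)\ge1-2\eta$ of the
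density. The final block then has density at least $(1-2\eta D)\mathcal V=\mathcal V/2$. There are at
most $2D$ estimates, so $k=\lceil128D^2\log(4D/\zeta)\rceil$ suffices.

\paragraph{One iteration.}
Let $\Phi=TF(x)+\frac12\|v-x^\star\|^2$; initially $\Phi\le r^2$. Consider an iteration whose search
succeeds, and condition on everything before the draw of $B$. By \eqref{eq:law},
\[
\frac{\ell_{\hat B}(y)}{p_{\hat B}^2}
=\frac{L_{0,\hat B}}{p_{\hat B}^2}+\frac{L_{1,\hat B}}{p_{\hat B}}\,\sigma\le L .
\]
The step from $y$ to $y^+$ has length at most $1/(2L_{1,\hat B})$. So Lemma~\ref{lem:local} gives
$F(y^+)\le F(y)-\sigma^2/(4L)$. Convexity and $T(y-x)=a(v-y)$ give
\[
(T+a)F(y)\le TF(x)+a\ip g{v-x^\star}.
\]
By Jensen's inequality, the new value of $TF(x)$ is therefore at most
\[
(1-\vartheta)TF(x)+\vartheta(T+a)F(y^+)
\le TF(x)+\vartheta a\ip g{v-x^\star}-\frac{\vartheta T\sigma^2}{4L}.
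\]
The expected change of $\frac12\|v-x^\star\|^2$ is
$-\vartheta a\ip g{v-x^\star}+\frac12\vartheta^2a^2\mathcal V$. Its last term is at most
$\vartheta^2a^2\sigma^2\le\vartheta T\sigma^2/(8L)$. Hence $\Phi$ decreases in expectation by at least
$\vartheta T\sigma^2/(8L)$.

Call the iteration \emph{damped} if $\vartheta<1$. In that case $L>T/(8a^2)\ge8\cA_0^2$, so
$2\cA_1\sigma>L/2$. The expected decrease is then at least
\[
\frac{T^2\sigma^2}{64a^2L^2}\ge\kappa:=\frac1{(32\tau\cA_1)^2}.
\]

\paragraph{Proof of Theorem~\ref{thm:search}.}
Freeze the process at the first failed search. Then $\Phi$ plus $\kappa$ times the number of damped
iterations is a nonnegative supermartingale. By the maximal inequality it stays below $10r^2$ with
probability at least $9/10$. All $N$ searches succeed with probability at least $9/10$. Assume both
events.

The number of damped iterations is at most $10r^2/\kappa=O((r\cA_1\Lambda)^{2/3})$. An undamped
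iteration with $a=\tau T$ multiplies $T$ by $1+\tau$. Before $T$ reaches $10r^2/\eps$, this happens at
most $1+2\Lambda/\tau=O(\Lambda+(r\cA_1\Lambda)^{2/3})$ times. An undamped iteration with
$a=\sqrt T/(8\cA_0)\le T$ increases $\sqrt T$ by at least $a/(3\sqrt T)=1/(24\cA_0)$. This happens at
most $1+24\cA_0\sqrt{10r^2/\eps}$ times. Take $N$ larger than the sum of the three bounds. The loop
then ends with $T\ge10r^2/\eps$, and $F(x)\le10r^2/T\le\eps$.

On the same events, all points used have norm at most $6r+N/(2\min_BL_{1,B})$. Stopping the algorithm
when it leaves this ball puts it in the class of Theorem~\ref{thm:lb-all}, with $\bar N$ and $\bar r$
independent of the block dimensions.

\section{Proofs of the lower bounds}\label{app:lower}

\subsection{A smooth chain}

\begin{lemma}\label{lem:chain}
Let $L_0,L_1>0$, let $\varrho\ge L_1^{-1}\log(4+2\eps L_1^2/L_0)$, and let $o\in\R^n$ be a nonnegative
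vector of offsets. There is a convex $C^2$ function $\Theta$ on $\R^n$ with the following properties.
\begin{enumerate}\itemsep0pt
\item[\textup{(i)}] $\nabla^2\Theta\preceq\Diag(L_0+L_1|\partial_j\Theta|)$.
\item[\textup{(ii)}] $\partial_j\Theta(\xi)=0$ whenever $o_j-\xi_j\le o_i-\xi_i-\varrho$ for some $i$.
\item[\textup{(iii)}] The point $o+\varrho\mathbf1$ is a minimizer, and
  $\Theta(0)-\min\Theta\le(1+\max_jo_j/\varrho)\eps$.
\item[\textup{(iv)}] $\Theta(\xi)-\min\Theta>\eps$ whenever $o_j-\xi_j>2\varrho$ for some $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varphi$ vanish on $(-\infty,0]$ and satisfy $\varphi'(s)=(L_0/L_1)(\cosh(L_1s)-1)$ for $s\ge0$.
It is convex and $C^2$, and $\varphi''\le L_0+L_1\varphi'$. Put $G=\eps/\varrho$. Since
$L_1\varrho\ge1$ and $\cosh(L_1\varrho)\ge2+\eps L_1^2/L_0$, we have
$\varphi'(\varrho)\ge\eps L_1\ge G$. Define
\[
\Theta(\xi):=\min_{t\in\R}\Bigl\{Gt+\varphi(-t)+\sum_j\varphi(s_j)\Bigr\},\qquad s_j:=o_j-\xi_j-t .
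\]
This is a partial minimum of a convex function, so it is convex.

The optimal $t$ solves $\varphi'(-t)+\sum_j\varphi'(s_j)=G$. Some argument in this equation is
positive, and $\varphi''>0$ there. So $t$ is unique, and it is a $C^1$ function of $\xi$ by the
implicit function theorem. Hence $\partial_j\Theta=-\varphi'(s_j)$ is $C^1$. The Hessian of $\Theta$ is
$\Diag(\varphi''(s_j))$ minus a positive semidefinite matrix of rank at most one, which gives (i).

Each term in the equation for $t$ is at most $G\le\varphi'(\varrho)$. Thus
\begin{equation}\label{eq:level}
t\ge-\varrho,\qquad t\ge o_i-\xi_i-\varrho\quad\text{for all }i .
\end{equation}
Under the hypothesis of (ii), this gives $s_j\le0$, which proves (ii).

Clearly $\Theta\ge\min_t\{Gt+\varphi(-t)\}$. That minimum lies in $[-\eps,0]$ and is attained at some
$t\in[-\varrho,0]$. At $\xi=o+\varrho\mathbf1$ this $t$ makes every $s_j$ nonpositive, so equality
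holds there. Taking $t=\max_jo_j$ at $\xi=0$ completes (iii). Finally, $\Theta(\xi)\ge Gt$ and
$\min\Theta\le0$, so \eqref{eq:level} gives (iv).
\end{proof}

Order the blocks so that $L_{1,1}\ge\dots\ge L_{1,M}$, and put $L_0=\min_BL_{0,B}$. Each instance
below uses only the first $k$ blocks, with the common constant $L_1=L_{1,k}$. We choose $k$ through
the inequality
\begin{equation}\label{eq:harmonic}
\max_k\,kb_k\ge\frac{\sum_kb_k}{1+\log M}\qquad(b_k\ge0),
\end{equation}
which follows by summing $b_k\le k^{-1}\max_iib_i$. The bounds are vacuous when the chain length $K$
below is zero, so we assume $K\ge1$. We fix the random bits of the method and draw $f$ at random;
averaging then gives one hard $f$.

\subsection{Proof of Theorem~\ref{thm:lb-span}}
For (a), put $\varrho=\Lambda_0/L_1$ and $K=\lfloor(r/(4\varrho))^{2/3}\rfloor$. Take the offsets
$o_j=(K+3-j)\varrho$ for $1\le j\le K$. Draw $B_1,\dots,B_K$ independently and uniformly from the first
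$k$ blocks. Let $\xi_j$ be the $j$th coordinate of block $B_j$, and set $f(x)=\Theta(\xi)$.

For (b), take $k=m$ and replace $K$ by $\min\{K,\lfloor m/2\rfloor\}$. Draw distinct coordinates
$B_1,\dots,B_K$ uniformly, and let $\xi_j=x_{B_j}$.

In both cases (i) implies \eqref{eq:model}. By (iii), there is a minimizer of norm at most
$\sqrt K(K+3)\varrho\le r$, and $F(0)\le(K+3)\eps$.

Say that link $j$ is \emph{found} at the first query of $B_j$ made after link $j-1$ is found, link $0$
being found at the start. We tell the method when this happens. Suppose that exactly $j-1$ links are
found. By induction, every point of $V$ has $\xi_i=0$ for all $i\ge j$. Indeed, at such a point (ii)
gives $\partial_i\Theta=0$ for $i>j$, so only a query of $B_j$ can add a new link to the support of
$V$, and it can add only link $j$.

Until link $j$ is found, neither the answers nor the restriction of $f$ to $V$ depend on
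$B_j,\dots,B_K$, except by excluding the queried blocks as values of $B_j$. When link $j-1$ is found,
$B_j$ is conditionally uniform on at least $k/2$ blocks. So link $j$ is found within the next $k/16$
queries with probability at most $1/8$.

If all $K$ links are found within $kK/32$ queries, then at least $K/2$ of them are found that quickly.
By Markov's inequality this has probability at most $1/4$. If link $K$ is not found, the output has
$o_K-\xi_K=3\varrho$, and $F>\eps$ by (iv). So $kK/32$ queries are needed. This proves (b). For (a),
use $kK\ge k(rL_{1,k}/(4\Lambda_0))^{2/3}-M$ and \eqref{eq:harmonic} with $b_k=L_{1,k}^{2/3}$.

\subsection{Proof of Theorem~\ref{thm:lb-all}}

\paragraph{The instance.}
Apply Lemma~\ref{lem:chain} with the constants $(L_0/4,L_1/8)$ and $\varrho=8\Lambda_0/L_1$. Give each
of the first $k$ blocks
\[
K=\bigl\lfloor\bigl(r/(10\sqrt k\,\varrho)\bigr)^{2/3}\bigr\rfloor
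\]
links, with offsets $o_{B,j}=2(K+2-j)\varrho$. Use $d$ coordinates of each block, where $d$ is large.
Draw independent vectors $e_{B,j}\sim\mathcal N(0,I/d)$, put $\xi_{B,j}=\ip{e_{B,j}}{x_B}$, and set
$f(x)=\Theta(\xi)$.

For large $d$, with probability at least $9/10$, all the matrices $(e_{B,1},\dots,e_{B,K})$ have their
singular values in $[1/2,2]$. Call such a draw \emph{regular}. For a regular draw, (i) gives
\[
\|\nabla^2_{BB}f\|\le L_0+\tfrac12L_1\max_j|\partial_{B,j}\Theta|\le L_0+L_1\|\nabla_Bf\| .
\]
By (iii), there is a minimizer of norm at most $2\sqrt{kK}(2K+3)\varrho\le r$, and
$F(0)\le(2K+3)\eps$. So Assumption~\ref{ass:main} holds.

\paragraph{An auxiliary oracle.}
For every point and direction submitted, and for the output, this oracle first discloses the inner
products with all the $e_{B,j}$. These numbers determine function values and probes, which it answers
exactly. At the $j$th query of block $B$, for $j\le K$, it then discloses $e_{B,j}$. It answers a query
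with the sum $\sum_i(\partial_{B,i}\Theta)\,e_{B,i}$ restricted to the disclosed vectors.

Until it is disclosed, $e_{B,j}$ is seen only through at most $2\bar N+1$ adaptively chosen inner
products. Orthonormalize their directions in the order in which they occur. By rotation invariance, the
successive coordinates of $e_{B,j}$ are independent $\mathcal N(0,1/d)$ variables. So the projection of
$e_{B,j}$ on their span has expected squared norm at most $(2\bar N+1)/d$.

Let $d\ge40kK(2\bar N+1)\bar r^2/\varrho^2$. By Markov's inequality and a union bound, the following
event $\mathcal E$ has probability at least $9/10$: at every submitted point and at the output,
$|\xi_{B,j}|\le\varrho/2$ for every link that was undisclosed when the point was chosen.

\paragraph{Conclusion.}
On $\mathcal E$, consider the $j$th query of block $B$. The links $i\ge j$ of that block were
undisclosed when the point was chosen. For $i>j$ we therefore have
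\[
o_{B,i}-\xi_{B,i}\le o_{B,j}-\tfrac32\varrho\le o_{B,j}-\xi_{B,j}-\varrho ,
\]
and $\partial_{B,i}\Theta=0$ by (ii). The auxiliary oracle thus agrees with the true one.

If fewer than $kK$ queries are made, some $e_{B,K}$ is never disclosed. On $\mathcal E$ the output then
has $o_{B,K}-\xi_{B,K}\ge\frac72\varrho$, and $F>\eps$ by (iv). Conditionally on a regular draw, the
method succeeds with probability at most $1/9$. Finally,
\[
kK\ge\Bigl(\frac{k\,rL_{1,k}}{80\Lambda_0}\Bigr)^{2/3}-M,
\]
and \eqref{eq:harmonic} with $b_k=L_{1,k}$ gives the theorem.

\end{document}
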